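\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\dum}{\ensuremath{\mathbf{Dum}}}
\newcommand{\Done}{\ensuremath{\mathbf{D_1}}}
\newcommand{\Dthree}{\ensuremath{\mathbf{D_3}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{coNP}}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\uK}{\underline{K}}
\newcommand{\uL}{\underline{L}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Tight Lower Bounds for Feasible Tableau Calculi for Dummett Logic
with Subformula Property, Assuming $\NP\neq\coNP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiorino gave a tableau calculus for propositional Dummett logic with the
subformula property, linear depth and one rule with linearly many conclusions.
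We prove that, unless $\NP=\coNP$, no feasible calculus improves either bound by
more than a constant factor. A feasible calculus works on signed subformulas,
with signs that refer to the present world and to a fixed number of next worlds.
Its inferences are arbitrary, provided that they are recognizable in \NP, have
polynomially many conclusions and preserve realizability within each model. If
$\NP\neq\coNP$, then for every such calculus there are valid formulas of
arbitrarily large size $N$ all of whose proofs have depth $\Omega(N)$, an
inference with $\Omega(N)$ conclusions, $N^{\Omega(N)}$ leaves and
$2^{\Omega(N)}$ distinct sets of formulas. The four bounds are tight, and each of
them, stated for all feasible calculi, is equivalent to $\NP\neq\coNP$.
\end{abstract}

\section{Introduction}
In this paper we determine, under the hypothesis $\NP\neq\coNP$, how much the
tableau calculi of Fiorino~\cite{Fio} can gain from better rules. We keep the
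subformula property and the kind of signs used there. We admit any inferences that
are recognizable in \NP, have polynomially many conclusions and preserve
realizability within each model, and we call the resulting calculi
\emph{feasible}. The answer is that worst-case depth and branching can be reduced
only by constant factors, and that worst-case proof size remains
$N^{\Theta(N)}$, where $N$ is the size of the formula to be proved.

Dummett logic \dum~\cite{Dum} is the logic of linearly ordered Kripke models. Its
ordinary sequent and tableau calculi, from Sonobe~\cite{Son} and Avellone, Ferrari
and Miglioli~\cite{AFM} onwards, express linearity by a \emph{multiple premise
rule}
\[
\frac{S,\ \F(B_1\to C_1),\dots,\F(B_u\to C_u)}{S_1\mid\dots\mid S_u}\ \F{\to},
\]
where $S_j$ consists of the $\T$-formulas of $S$, of $\T B_j,\F C_j$, and of the
formulas $\F(B_i\to C_i)$ with $i\neq j$. Other systems avoid this unbounded
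branching by giving up the subformula property~\cite{AK,LW} or by using
hypersequents, sequents of relations or nested sequents~\cite{Avr,BF,Lyo}.
Paper~\cite{Fio} keeps the rule and obtains the subformula property with two
calculi. Calculus \Done\ has signs for the next world and quadratic depth.
Calculus \Dthree\ has the signs $\T$ and $\F$, a side condition checked in
polynomial time, and linear depth. That paper also proposes to shorten proofs by
further closure conditions, rules and checks. A lower bound that takes this
proposal into account cannot depend on the syntactic form of the rules.

The closest lower bounds known to us do depend on it, or concern other logics.
D'Agostino~\cite{DAg} gives a bound for the standard classical tableaux that is
factorial in the number of variables, on formulas of exponential size. Akbar
Tabatabai and Jalali~\cite{AJ} exclude semi-analytic calculi for the intermediate
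logics without Craig interpolation, but \dum\ has interpolation. Papers
\cite{AJ,Jal} prove unconditional exponential bounds for certain formats of focused
rules. The exponential bounds of Hrube\v{s}~\cite{Hru} and
Je\v{r}\'abek~\cite{Jer} for Frege systems concern logics whose frames have
unbounded branching. For arbitrary efficiently checkable rules, the argument of
Cook and Reckhow~\cite{CR} derives from $\NP\neq\coNP$ only that proof size is
superpolynomial, and gives no bound on branching. From the same hypothesis we get
the exact orders of depth, branching and the logarithm of the size.

The result contrasts with intuitionistic logic. Ferrari, Fiorentini and
Fiorino~\cite{FFF} give for that logic a calculus with the subformula property,
linear depth and bounded branching, hence with proofs of size $2^{O(N)}$. It uses
only the analogues of $\T$, $\F$ and the next-world sign $\mathbf{T_n}$ of \Done.
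Thus, if $\NP\neq\coNP$, the \coNP-complete logic \dum\ needs larger proof trees in
this language than the PSPACE-complete intuitionistic logic.

Our technique is to hide an unsatisfiable set of clauses in the last world of a
would-be counter model, so that any inference taking a short cut certifies that
the clauses are unsatisfiable. Several ingredients come from classical proof
complexity: rules constrained semantically~\cite{Kra}, the replacement of a variable
by a disjunction of two~\cite{BIW}, the removal of wide lines by a random
choice~\cite{BP}, and bottleneck counting~\cite{Hak}.

\section{Basic definitions and feasible calculi}
Formulas are built from variables and $\bot$ with $\land,\lor,\to$. The size $|A|$
counts the occurrences of these symbols in $A$. A formula is \emph{flat} if no
implication occurs inside another. A \emph{model} is a finite linearly ordered
Kripke model, with the usual persistent forcing relation $\Vdash$. The logic \dum\
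is the set of \emph{valid} formulas, those forced everywhere in every model. It is
in \coNP, since a non-valid formula with $v$ variables has a counter model with at
most $v+1$ worlds.

Fix $h\geq0$ and write $\gamma+q$ for the $q$-th successor of the world $\gamma$.
We use the signs $\T_q,\F_q$ for $0\leq q\leq h$, and write $\T,\F$ for
$\T_0,\F_0$. The world $\gamma$ \emph{realizes}
\begin{itemize}
\item $\T_qB$ iff $\gamma+q$ does not exist or forces $B$;
\item $\F_qB$ iff $\gamma+q$ exists and does not force $B$.
\end{itemize}
It realizes a set if it realizes every member. A set is \emph{realizable} if some
world of some model realizes it. A set \emph{asserts} $B$ if it contains $\T_qB$
for some $q$.

An \emph{inference for $A$} is a tuple $(S;S_1,\dots,S_k)$, with $k\geq0$, of sets
of signed subformulas of $A$. We call $S$ its premise and the $S_i$ its
conclusions; the case $k=0$ closes a branch. A \emph{calculus} $\calC$ assigns to
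every formula $A$ a set of inferences for $A$. A \emph{proof table} for $A$ is a
finite tree of sets in which every node forms with its children one of these
inferences, and whose root is $\{\F A\}$ or, if $h\geq1$, possibly
$\{\F A,\T_1A\}$. Its \emph{depth} is the largest number of inferences on a branch.
We say that $\calC$ is a \emph{calculus for} \dum\ if exactly the valid formulas
have proof tables.

The calculus $\calC$ is \emph{feasible of degree $d$}, where $d\geq1$ is an
integer, if:
\begin{itemize}
\item[(F1)] the set of pairs consisting of a formula $A$ and an inference of
$\calC$ for $A$ is in \NP;
\item[(F2)] for all sufficiently large $A$, the inferences for $A$ have at most
$|A|^d$ conclusions;
\item[(F3)] if $A$ is flat and a world of a model realizes the premise of an
inference for $A$, then some world of the same model realizes one of the
conclusions.
\end{itemize}
By (F3) and induction from the leaves, \emph{every set in a proof table for a flat
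formula is unrealizable}. Note that analytic cuts are allowed, and that inferences
may inspect the whole of $A$ and need not be schematic or invertible.

\begin{remark}
Both calculi of~\cite{Fio} are feasible. For \Done\ take $h=1$. Its signs
$\mathbf{T_n},\mathbf{F_n}$ are $\T_1,\F_1$, while $\mathbf{F_l}B$,
$\widehat{\T}(B\to C)$ and $\widetilde{\T}(B\to C)$ abbreviate
$\{\F B,\T_1B\}$, $\{\T(B\to C),\F B\}$ and $\{\T(B\to C),\F_1B\}$. For \Dthree\
take $h=0$ and read the label $\overline{\T}$ as $\T$; in (F1) labels can be
guessed. Its check $S\models B$ implies, for implication-free $B$, that every
world realizing $S$ forces $B$. We ask (F3) only of flat formulas in order to
accommodate this check.

For $h=0$, condition (F3) also holds for every inference all of whose substitution
instances preserve mere realizability. Read as a sequent rule, such an inference
is admissible, and every admissible rule of \dum\ is derivable~\cite{DW}.
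\end{remark}

The upper bounds that we shall match are those of \Dthree. To be self-contained we
derive them for a cruder calculus.

\begin{proposition}\label{prop:upper}
For every $d\geq1$ there is a feasible calculus for \dum\ of degree $d$, with
$h=0$, in which every valid formula of size $N$ has a proof table of depth at most
$\lceil(2N+2)/d\rceil$, with at most $N^{2N+2}$ leaves and $4^N$ distinct sets.
\end{proposition}
\begin{proof}
Let $d=1$. Given a nonempty set $S$, let $B_1,\dots,B_k$ be the subformulas of $A$
that carry no sign in $S$.

(a) If $k>0$, the conclusions are the sets $S\cup\{\T B_i\}$ and the set
$S\cup\{\F B_1,\dots,\F B_k\}$.

(b) If $k=0$, close the branch when $S$ gives both signs to a formula, violates the
truth table of $\bot$, $\land$ or $\lor$, or includes a set
$\{\T(B\to C),\T B,\F C\}$ or $\{\F(B\to C),\T C\}$.

(c) Otherwise apply $\F{\to}$ to all $\F(B\to C)\in S$ with $\F B\in S$, if there
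are any.

These inferences satisfy (F1)--(F3), whether or not $A$ is flat. For (c), take for
each of the implications the last world forcing $B$ and not $C$, and choose the
least of these worlds.

Every unrealizable $S$ has an inference with unrealizable conclusions. Only (c)
needs an argument. If a conclusion is realized at the root of a model, add a new
root forcing exactly the variables asserted by $S$. If there is no implication to
which (c) applies, take this new world alone. In both cases an induction on
subformulas shows that the new world realizes $S$.

No $\T$-formula is lost along a branch. Each step to a conclusion adds one, except
for the step to the last conclusion of (a), which cannot occur twice in a row.
Hence the depth is at most $2N+2$, and the other bounds follow. For general $d$,
regard a tree of such inferences of depth at most $d$ as a single inference.
\end{proof}

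\section{The hard formulas}
Let $\varphi=C_1\land\dots\land C_m$ be a 3-CNF, with
$C_i=l_{i1}\lor l_{i2}\lor l_{i3}$, whose variables are exactly $x_1,\dots,x_v$.
We write $\bar l$ for the complement of the literal $l$, and set $n=m^2$ and
$s=n+m$. We use the variables $z$ and $g$, a variable $p_l$ for every literal $l$,
and $a_j^0,a_j^1,e_j$ for $1\leq j\leq s$. \emph{Conjunctions and disjunctions
associate to the left.} Put
\begin{align*}
O_j&=(a_j^0\lor e_j\lor a_j^1)\to e_j &&(1\leq j\leq s),\\
P&=g\land e_1\land\dots\land e_s\land(p_{x_1}\lor p_{\bar x_1})\land\dots\land
   (p_{x_v}\lor p_{\bar x_v}),\\
W&=\textstyle\bigwedge_{j=1}^{n}\bigl((a_j^0\land g)\lor(a_j^1\land g)\bigr),\\
R_i^b&=a_{n+i}^b\land p_{\bar l_{i1}}\land p_{\bar l_{i2}}\land p_{\bar l_{i3}}
   &&(1\leq i\leq m,\ b=0,1),\\
Q&=R_1^0\lor R_1^1\lor\dots\lor R_m^0\lor R_m^1,\\
H&=P\to(W\land Q),\\
A_\varphi&=z\lor O_1\lor\dots\lor O_s\lor H.
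\end{align*}
The formula $A_\varphi$ is flat and has size $N=18n+26m+4v+3$. Since $v\leq3m$, we
have $18n\leq N\leq19n$ for $m\geq39$. We call $j$ the \emph{block} of $a_j^b$.

\begin{lemma}\label{lem:valid}
If $\varphi$ is unsatisfiable, then $A_\varphi$ is valid.
\end{lemma}
\begin{proof}
In a counter model some world $\omega$ forces $P$ and not $W\land Q$. For each $j$
some world forces $a_j^0$ or $a_j^1$ and does not force $e_j$. It lies below
$\omega$, because $\omega\Vdash e_j$. Thus $\omega$ forces $a_j^0$ or $a_j^1$ for
every $j$, and $\omega\Vdash W$. Since $\omega\Vdash P$, there is an assignment
$\nu$ such that $\omega\Vdash p_l$ for every literal $l$ true under $\nu$. Some
$C_i$ is false under $\nu$. Then $\omega$ forces $R_i^0$ or $R_i^1$, hence $Q$, a
contradiction.
\end{proof}

Informally, a counter model would have to refute the $O_j$ in some order, choosing
$a_j^0$ or $a_j^1$ each time, and then exhibit a solution of $\varphi$. Once $e_j$
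is forced, no subformula expresses that one of $a_j^0,a_j^1$ is forced without
telling which. A proof must remember this fact for every $j\leq n$, or else $W$ can
be falsified. So it has to follow the choices almost one by one. The blocks $j>n$
prevent it from jumping directly to the last world.

A \emph{history} of length $k\leq n$ is a sequence of $k$ variables $a_j^b$ from
distinct blocks $j\leq n$. A \emph{run} $r$ is a history of length $n$ followed by
$a_{n+1}^{b_1},\dots,a_{n+m}^{b_m}$, for some bits $b_i$. For a run $r$ and an
assignment $\nu$ to $x_1,\dots,x_v$, the model $\uK(r,\nu)$ has the worlds
\[
\rho<\alpha_0<\dots<\alpha_0+h<\beta_1<\alpha_1<\dots<\alpha_1+h<\beta_2<\dots
<\beta_s<\alpha_s<\dots<\alpha_s+h<\omega .
\]
The variable $z$ is forced from $\alpha_0$ on. If the $k$-th variable of $r$ is
$a_j^b$, then $a_j^b$ is forced from $\beta_k$ on and $e_j$ from $\alpha_k$ on.
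The variable $g$ and the $p_l$ with $l$ true under $\nu$ are forced at $\omega$
only. No other variable is forced. The worlds $\gamma\leq\alpha_s$ are \emph{early}
and the remaining $h+1$ worlds are \emph{late}.

We next describe what forcing below $\omega$ would be if $\nu$ satisfied $\varphi$.
For $\gamma<\omega$ and a subformula $B$ of $A_\varphi$, define $\gamma\Vdash_rB$
as follows. Variables are evaluated as in $\uK(r,\nu)$, the formula $O_j$ has the
value of $e_j$, the formula $H$ is false, and $\land,\lor$ follow their truth
tables. This relation does not depend on $\nu$ and is computable in polynomial
time. It has three properties.
\begin{itemize}
\item[(E1)] It is persistent, and it is the same at all of
$\alpha_k,\dots,\alpha_k+h$. Up to $\alpha_k+h$ it depends only on the first $k$
variables of $r$.
\item[(E2)] If the $k$-th variable of $r$ has block $j$, then the subformulas of
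$O_j$ are false below $\beta_k$ and do not change value from $\alpha_k$ on. A
formula that is not a subformula of any $O_j$ does not change value from
$\alpha_0$ on: $z$ and the initial disjunctions of $A_\varphi$ are true, and the
others are false.
\item[(E3)] If $\nu$ satisfies $\varphi$, then $\Vdash_r$ agrees below $\omega$
with forcing in $\uK(r,\nu)$.
\end{itemize}
The first two follow by inspection. For (E3), note that $\omega$ forces $P$ and not
$Q$, so $H$ fails everywhere, and that the last world not forcing $e_j$ forces the
antecedent of $O_j$.

A set $S$ \emph{holds} at an early world $\gamma$ of $r$ if $\gamma+q\Vdash_rB$ for
all $\T_qB\in S$ and $\gamma+q\nVdash_rB$ for all $\F_qB\in S$.

\begin{lemma}\label{lem:memory}
Let $V$ be unrealizable and hold at an early world $\gamma\geq\alpha_k$ of $r$,
where $k\leq n$. Then $V$ asserts the first $k$ variables of $r$.
\end{lemma}
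\begin{proof}
Suppose that $a_j^b$ is one of them and is not asserted. Take any $\uK(r,\nu)$,
remove the worlds below $\gamma$, and make $a_j^b$ false everywhere. Now $\omega$
forces $P$ and not $W$, so $H$ fails everywhere. All worlds force $z$ and $e_j$,
hence also the initial disjunctions of $A_\varphi$ and the compound subformulas of
$O_j$. The other compound formulas containing $a_j^b$ are subformulas of
$W\land Q$, and they are false below $\omega$. Each $O_i$ with $i\neq j$ still has
the value of $e_i$. Thus, below $\omega$, forcing differs from $\Vdash_r$ only in
that $a_j^b$ is false. So $\gamma$ realizes $V$, a contradiction.
\end{proof}

\section{Inferences as certificates}
We now show how to verify, without knowing whether $\varphi$ is satisfiable, that a
conclusion cannot be realized at a late world.

The \emph{segments} of $R_i^b$ are its four initial conjunctions, from the variable
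$a_{n+i}^b$ to $R_i^b$ itself. Let $V$ be a set and $\gamma$ a late world. The pair
$(V,\gamma)$ \emph{touches} $(i,b)$ if $V$ contains some $\T_qB$ such that $B$ is a
segment of $R_i^b$ and $\gamma+q$ exists. Let $I(V,\gamma)$ be the set of $i$ such
that the pair touches $(i,0)$ or $(i,1)$. This set does not depend on the run. The
pair \emph{clashes} with $r$ if it touches some $(i,b)$ such that $a_{n+i}^b$ is
not in $r$.

For $I\subseteq\{1,\dots,m\}$, let $\uL(r,I,\nu)$ be obtained from $\uK(r,\nu)$ by
keeping only the late worlds and making $a_{n+i}^0,a_{n+i}^1$ false for all
$i\notin I$. The pair $(V,\gamma)$ is \emph{open} for $r$ if, with $I=I(V,\gamma)$,
the world $\gamma$ realizes $V$ in $\uL(r,I,\nu)$ for some $\nu$ that satisfies all
$C_i$ with $i\in I$. In particular, if the pair is open then $V$ is realizable.

\begin{lemma}\label{lem:late}
(i) If $\nu$ satisfies $\varphi$ and a late world $\gamma$ realizes $V$ in
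$\uK(r,\nu)$, then $(V,\gamma)$ is open for $r$ and does not clash with $r$.

(ii) Openness can be decided in time $8^{|I(V,\gamma)|}N^{O(1)}$.
\end{lemma}
\begin{proof}
Fix $r$, and consider the models $\uL(r,I,\nu)$ in which $\nu$ satisfies all $C_i$
with $i\in I$. In each of them every $R_i^b$ is false everywhere, and the compound
subformulas of $P$ are forced exactly at $\omega$. So the disjunctions in $Q$ and
the formulas $W\land Q$ and $H$ are false everywhere. The compound subformulas of
the $O_j$ and the initial disjunctions of $A_\varphi$ are forced everywhere. The
values of the subformulas of $W$ depend only on $r$. Hence \emph{only the segments
and the variables $p_l$ have values that depend on $I$ and $\nu$.}

(i) If $a_{n+i}^b$ is not in $r$, the segments of $R_i^b$ are false everywhere, so
there is no clash. The world $\gamma$ realizes $V$ in $\uL(r,\{1,\dots,m\},\nu)$.
Passing to $I=I(V,\gamma)$ only makes false the segments with $i\notin I$, and $V$
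requires none of these to be forced.

(ii) Try each of the at most $8^{|I|}$ assignments to the variables of the clauses
$C_i$, $i\in I$, that satisfy these clauses. Such an assignment fixes the values of
all segments. Every remaining requirement of $V$ concerns one $p_l$, hence one
variable of $\varphi$, and these variables can be checked separately.
\end{proof}

From now on $\calC$ is a feasible calculus of degree $d$. Put $M=N^d$ and
$t=\lceil\log_2((h+1)M)\rceil$. Call $(V,\gamma)$ \emph{wide} if $|I(V,\gamma)|>t$.
A \emph{certificate} for $\varphi$ consists of a run $r$ and an inference
$(S;S_1,\dots,S_k)$ of $\calC$ for $A_\varphi$, with $k\leq M$, such that:
\begin{itemize}
\item[(C1)] $S$ holds at some early world of $r$;
\item[(C2)] no $S_i$ holds at an early world of $r$;
\item[(C3)] every pair $(S_i,\gamma)$ with $\gamma$ late either clashes with $r$,
or is neither wide nor open for $r$.
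\end{itemize}
Let $E_\calC$ be the set of 3-CNFs that have a certificate.

\begin{proposition}\label{prop:cert}
The set $E_\calC$ is in \NP, and all its members are unsatisfiable.
\end{proposition}
\begin{proof}
A certificate has polynomial size, and its inference is recognized by (F1).
Conditions (C1)--(C3) can be checked in polynomial time, since openness is tested
only on pairs that are not wide and $8^t\leq(2(h+1)M)^3$.

Suppose that $\varphi$ has a certificate and that $\nu$ satisfies $\varphi$. By
(C1) and (E3), a world of $\uK(r,\nu)$ realizes $S$. By (F3), a world of this model
realizes some $S_i$. That world is not early, by (C2) and (E3). It is not late, by
(C3) and Lemma~\ref{lem:late}(i). This is a contradiction.
\end{proof}

\section{The lower bounds}
In the next two lemmas $\varphi\notin E_\calC$ is large enough for (F2) to apply to
$A_\varphi$, and $\pi$ is a proof table for $A_\varphi$.

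A history $\sigma$ of length $k$ \emph{supports} a set if the set holds at some
world $\gamma\leq\alpha_k$ of a run extending $\sigma$. By (E1) the choice of the
run is immaterial. The root of $\pi$ holds at $\rho$, so every history supports it.

Let $J(V)$ be the set of $j\leq n$ such that $V$ asserts a subformula of $O_j$. For
a history $\tau$ of length $n$ and $1\leq\ell\leq n$, we say that $V$
\emph{follows $\tau$ to $\ell$} if:
\begin{itemize}
\item[(a)] $J(V)$ is the set of blocks of the first $\ell$ variables of $\tau$;
\item[(b)] $V$ asserts the first $\ell-1$ variables of $\tau$, and every $a_j^b$
with $j\leq n$ that it asserts is in $\tau$;
\item[(c)] if $\ell<n$, then the first $\ell$ variables of $\tau$ form a history
that supports $V$.
\end{itemize}

\begin{lemma}\label{lem:step}
Let a history $\sigma$ of length $k<n$ support a node of $\pi$. Then the subtree of
this node contains a node $S$ such that, for every history $\tau$ of length $n$
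extending $\sigma$, some child of $S$ follows $\tau$ to some $\ell>k$.
\end{lemma}
\begin{proof}
Let $S$ be a deepest node of the subtree that $\sigma$ supports. Given $\tau$,
extend it to a run by choosing $b_1,\dots,b_m$ uniformly at random. A wide pair
avoids a clash with probability at most $2^{-t-1}$. There are at most
$(h+1)M\leq2^t$ pairs consisting of a child of $S$ and a late world. So we can fix
a run $r$ extending $\tau$ with which all the wide ones clash. None of the pairs is
open, because the children are unrealizable.

Thus (C1) and (C3) hold. As $\varphi\notin E_\calC$, condition (C2) fails: some
child $V$ holds at an early world of $r$. Let $\gamma$ be the least such world.
Since $\sigma$ does not support $V$, we have $\gamma>\alpha_k$. The variables
$a_j^b$ outside $r$ are false everywhere, which gives the second half of (b). If
$\gamma>\alpha_n$, then $V$ asserts all of $\tau$ by Lemma~\ref{lem:memory}, and so
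follows $\tau$ to $n$.

Otherwise $\alpha_{\ell-1}<\gamma\leq\alpha_\ell$ for some $\ell$ with
$k<\ell\leq n$. Then (c) is immediate and Lemma~\ref{lem:memory} completes (b). By
(E1), all formulas asserted by $V$ are true at $\alpha_\ell$. Hence $J(V)$ contains
the first $\ell-1$ blocks of $\tau$ and, by (E2), no block after the $\ell$-th.
Suppose that it omits the $\ell$-th. By (E2), all asserted formulas are then
already true at $\alpha_{\ell-1}$. By persistence, every $B$ with $\F_qB\in V$ is
false at $\alpha_{\ell-1}$. By (E1), $V$ holds at $\alpha_{\ell-1}$, contrary to
the choice of $\gamma$. This proves (a).
\end{proof}

For $\sigma$ and $S$ as in Lemma~\ref{lem:step}, call a child $V$ of $S$
\emph{useful} if it follows some extension of $\sigma$ to some $\ell>k$. Put
\[
u(V)=|J(V)|-k\geq1,\qquad w(u)=2^{u-1}\binom{n-k}{u}.
\]

\begin{lemma}\label{lem:count}
We have $\sum_{V\ \mathrm{useful}}1/w(u(V))\geq1$. In particular $S$ has at least
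$n-k$ children.
\end{lemma}
\begin{proof}
Choose $\tau$ uniformly among the extensions of $\sigma$ of length $n$. The order
of the new blocks and their superscripts are independent. Fix a useful $V$ and let
$u=u(V)$. If $V$ follows $\tau$, then by (a) the first $u$ new blocks of $\tau$
form a set determined by $V$. Moreover $V$ asserts variables $a_j^b$ from at least
$u-1$ new blocks, and by (b) these variables must be in $\tau$. So $V$ follows
$\tau$ with probability at most $1/w(u)$. By Lemma~\ref{lem:step} these events
cover all $\tau$. The last claim holds because $w(u)\geq n-k$ for $1\leq u\leq n-k$.
\end{proof}

We can now prove the main bound. It needs no complexity hypothesis.

\begin{theorem}\label{th:main}
Let $\calC$ be a feasible calculus of degree $d$. For all sufficiently large $m$
and every unsatisfiable 3-CNF $\varphi\notin E_\calC$ with $m$ clauses, the formula
$A_\varphi$ is valid and has size at most $19n$, where $n=m^2$, and every proof
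table for it has:
\begin{itemize}
\item[(i)] an inference with at least $n$ conclusions;
\item[(ii)] a branch on which at least $n/(8d)$ inferences have at least $n/2$
conclusions each;
\item[(iii)] at least $(n/(16d))^{n/2}$ leaves;
\item[(iv)] at least $2^{n-1}$ distinct sets.
\end{itemize}
\end{theorem}
\begin{proof}
Validity is Lemma~\ref{lem:valid}. Point (i) is Lemma~\ref{lem:count} for the root
and the empty history.

For (iv), apply Lemma~\ref{lem:step} to the root and to
$\sigma=a_1^{c_1},\dots,a_{n-1}^{c_{n-1}}$. By (b) we obtain a set that asserts
$a_j^{c_j}$ and not $a_j^{1-c_j}$, for every $j<n$. Different choices of the bits
$c_j$ give different sets.

For (ii) and (iii), let $\lambda=n/(16d)\geq1$. We prove the following claim by
downward induction on $k$; the case of the root and $k=0$ is what we need.

\emph{If a node is supported by a history of length $k$, then its subtree has at
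least $\lambda^{n/2-k}$ leaves, and a branch with at least $(n/2-k)/(4d)$
inferences having at least $n/2$ conclusions.}

For $k\geq n/2$ there is nothing to prove. Let $k<n/2$ and take $S$ from
Lemma~\ref{lem:step}. It has at least $n/2$ children. From
$\binom{n-k}{u}\geq((n-k)/u)^u$ we get
\[
w(u)\geq\tfrac12\max(2,n/u)^u .
\]
If $u\geq\sqrt n$, then $w(u)\geq2^{\sqrt n-1}$. If $4d<u<\sqrt n$, then
$w(u)\geq\frac12n^{2d+1/2}$. For large $n$ both quantities are at least
$2n^{2d}\geq2M$. As $S$ has at most $M$ children, those with $u(V)>4d$ contribute
at most $1/2$ to the sum of Lemma~\ref{lem:count}. So the set $\mathcal V$ of
useful children with $u(V)\leq4d$ contributes at least $1/2$. For $1\leq u\leq4d$
we have $w(u)\geq\frac12(4\lambda)^u\geq2\lambda^u$. Therefore
\[
\sum_{V\in\mathcal V}\lambda^{-u(V)}\geq1 .
\]
Each $V\in\mathcal V$ has $k+u(V)<n$, so by (c) it is supported by a history of
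length $k+u(V)$. By the induction hypothesis the subtree of $S$ has at least
$\sum_{V\in\mathcal V}\lambda^{n/2-k-u(V)}\geq\lambda^{n/2-k}$ leaves. Through any
$V\in\mathcal V$ there is a branch with at least
$1+(n/2-k-u(V))/(4d)\geq(n/2-k)/(4d)$ inferences of the required kind.
\end{proof}

\begin{theorem}\label{th:equiv}
If $\NP\neq\coNP$, then for every feasible calculus there are infinitely many $n$
and valid formulas of size between $18n$ and $19n$ all of whose proof tables
satisfy (i)--(iv) of Theorem~\ref{th:main}. Moreover, for each of the following
four properties, $\NP=\coNP$ holds if and only if some feasible calculus for \dum\
gives every valid formula of size $N$ a proof table with that property:
\begin{enumerate}
\item every inference has $o(N)$ conclusions;
\item the depth is $o(N)$;
\item there are $N^{o(N)}$ leaves;
\item there are $2^{o(N)}$ distinct sets.
\end{enumerate}
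\end{theorem}
\begin{proof}
If only finitely many unsatisfiable 3-CNFs lie outside $E_\calC$, then
Proposition~\ref{prop:cert} puts unsatisfiability in \NP, and $\NP=\coNP$. So if
$\NP\neq\coNP$, Theorem~\ref{th:main} applies with arbitrarily large $m$. This
proves the first statement and excludes the four properties.

If $\NP=\coNP$, then \dum\ is in \NP. The calculus that closes $\{\F A\}$ at once
for every valid $A$ is then feasible and has all four properties.
\end{proof}

\section{Conclusions}
If $\NP\neq\coNP$, the bounds of \Dthree\ are optimal among feasible calculi: depth
$\Theta(N)$, branching $\Theta(N)$, size $N^{\Theta(N)}$, and size $2^{\Theta(N)}$
when repeated sets are shared. Analytic cuts, polynomial-time checks and signs
that look a fixed number of worlds ahead do not change these orders. Two finer
statements also follow. By Proposition~\ref{prop:upper} and
Theorem~\ref{th:main}(ii), the best worst-case depth with $N^d$ conclusions per
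inference is $\Theta(N/d)$, with absolute constants. And $A_\varphi$ contains only
$n+\sqrt n+1$ implications, so on these formulas the number of conclusions of
$\F{\to}$ is within a factor $1+o(1)$ of the lower bound.

By Theorem~\ref{th:equiv}, the hypothesis cannot be removed without separating \NP\
from \coNP. The bounds concern the worst case, and the hard formulas depend on the
calculus. They do not cover hypersequents, labels naming several distant worlds,
formulas other than subformulas, or rules that violate (F3). A calculus for \dum\
that has efficiently recognizable inferences of polynomial size and proof trees of
size $2^{O(N)}$ must therefore, unless $\NP=\coNP$, use a richer language than the
signed subformulas considered here or give up (F3).

\end{document}
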